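\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal Position Auctions with Contracts:\\ An Approximation Scheme for a Fixed Number of Slots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study auctions in which privately informed bidders sink hidden investments before they bid, and the auctioneer can pay the winners according to realized quality. Bu et al.\ (2026) optimized a linear contract within a fixed symmetric auction and asked for the jointly optimal mechanism and contract. We solve this problem for asymmetric bidders with independent types and $k$ ad slots, under either of two conditions: the priors have finite support and the actions are statistically identifiable, or the priors have monotone hazard rates.

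As the main result, we give an algorithm that obtains a $1-\eps$ fraction of the optimal revenue in time $N^{k\cdot\poly(1/\eps)}$, where $N$ is the input size. The benchmark ranges over all mechanisms and contracts, and the output is exactly Bayesian incentive compatible. The numbers of bidders and actions are unrestricted, and the investments may consume almost all of the surplus.

For finite supports, the form of this running time is necessary. Unless $\mathrm{P}=\mathrm{NP}$, there is no fully polynomial scheme even for one slot. Beating the ratio $1-1/e$ is NP-hard when $k$ is part of the input, and is impossible in time $f(k)N^{o(k)}$ under Gap-ETH. Lastly, we return to the single-slot second-price auction, where Bu et al.\ proved that an equilibrium exists. We show that, for asymmetric priors, finding one to inverse-exponential precision is CLS-hard.
\end{abstract}

\section{Introduction}
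Suppose that a platform has a few ad slots for sale. Each advertiser knows what a customer is worth to her, and she must produce her ad before she learns whether it will be shown. The platform cannot see her effort. It does see the quality of the ads it shows, it cares about that quality, and it can make payments depend on it. Similar problems arise whenever firms prepare costly proposals in order to compete for a concession.

\citet{bu2026} proposed this model for one slot. They fix a standard auction and consider symmetric play by identically distributed bidders. They show that, as the market grows, the best linear contract hands the platform's entire value for quality to the winner. Their first open problem is to optimize the mechanism and the contract together. They also ask about nonlinear contracts and nonlinear values for quality.

The joint problem is unlike that of \citet{myerson1981}. A bidder who is more likely to win invests more, so revenue is a \emph{convex} function of the interim winning probabilities. Even identical bidders may have to be treated differently \citep{celik2009,gershkov2021}. The usual algorithms for optimal auctions rely on convex programming and cannot maximize such a function.

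Approximation is delicate as well, because the auctioneer ultimately bears the sunk costs. If an investment costs $0.999$ and is worth $1$ upon winning, then lowering the winning probability from $1$ to $0.999$ erases its whole profit. Rounding values or winning probabilities by a constant factor can therefore lose all of the revenue.

This paper addresses three questions.
\begin{enumerate}
\item Which combination of auction and contracts is optimal?
\item Can the auctioneer compute it when there are many asymmetric bidders and several slots?
\item If she keeps the second-price auction, can she compute how the bidders will invest?
\end{enumerate}

\subsection{Our Results}
Types are independent, and investments are made before any report reaches the auctioneer. For the first two questions, we assume either finite supports with identifiable actions, or monotone hazard rates (Assumption~\ref{ass:main}). In the latter case, the algorithm is given access to the revenue curves and a positive lower bound on the optimum.

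For the first question, we show that the design problem reduces to choosing one \emph{ranking} of the types of all bidders (Theorem~\ref{thm:contract}). Every ranking can be supported by explicit contracts. Under monotone hazard rates, the winner receives the auctioneer's full value for quality, linear or not, and pays a royalty on her own value. This holds for every number of bidders.

Our main theorem answers the second question. We compute a $(1-\eps)$-optimal auction with contracts in time $N^{k\cdot\poly(1/\eps)}$ (Theorem~\ref{thm:ptas}). This is \emph{a polynomial-time approximation scheme for every fixed number of slots}, with no assumption on profit margins. For finite supports, we prove two complementary lower bounds. The exponent cannot be $o(k)$ under Gap-ETH, and beating $1-1/e$ is NP-hard for unbounded $k$ (Theorem~\ref{thm:cover}). A fully polynomial scheme would imply $\mathrm{P}=\mathrm{NP}$, even for one slot (Theorem~\ref{thm:fptas}).

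The answer to the third question is negative in the worst case. In the original single-slot model with asymmetric priors, computing an equilibrium to inverse-exponential precision is CLS-hard (Theorem~\ref{thm:cls}). In contrast, the mechanism produced by our algorithm comes with an exact equilibrium.

\subsection{Related Work}
\paragraph{Auctions with sunk investments.}
\citet{gershkov2021} find the optimal symmetric multi-unit auction with endogenous valuations. \citet{celik2009}, \citet{zhang2018} and \citet{aks2024} study when and how to discriminate among identical bidders.

The closest general result is due to \citet{aks2026}. For one item, they show that the extreme reduced forms are those of score allocations, which correspond to our rankings. They characterize the optimal asymmetric auction for smooth nonlinear revenues, under a regularity condition that makes the first-order conditions sufficient. Our assumptions serve only to make contracts incentive compatible. They do not make the allocation problem regular, and our algorithm covers NP-hard instances and several slots.

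\paragraph{Auctions of contracts.}
Screening with outcome-dependent payments goes back to \citet{laffont1987} and \citet{mcafee1987}, where only the winner exerts effort. Our royalty adapts their idea to sunk effort. Our use of identifiability follows \citet{cremer1988} and \citet{hermalin1991}. Section~\ref{sec:contract} combines these tools with the potential function of \citet{bu2026}.

\paragraph{Algorithms and complexity.}
\citet{alaei2012} and \citet{cai2012} compute optimal auctions by convex programming over reduced forms. Approximation schemes are known for one buyer with costly participation \citep{gonczarowski2024} and for joint information and auction design \citep{cai2024}. We use two familiar ideas: replacing many small participants by a Poisson variable \citep{daskalakis2015}, and shifting \citep{baker1994}. The usual Poisson estimates have additive errors, which sunk costs do not permit. We replace them by exact stochastic comparisons.

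Equilibrium computation is known to be hard in first-price auctions with subjective priors \citep{filos2021} or special tie-breaking \citep{chen2023}. Theorem~\ref{thm:cls} concerns a second-price auction with a common independent prior. It builds on \citet{fearnley2024}.

\subsection{Structure of This Paper}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:contract} derives the contracts and reduces the problem to rankings. Section~\ref{sec:ptas} gives the approximation scheme, and Section~\ref{sec:hard} gives the hardness results. Section~\ref{sec:conclusion} concludes. The proof of Theorem~\ref{thm:cls} is in the appendix.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Bidders and slots.}
There are $n$ bidders with independent private types $\theta_i\ge0$. There are $k$ slots with weights $1\ge w_1\ge\dots\ge w_k\ge0$, and we put $w_r=0$ for $r>k$. A bidder receives at most one slot. In slot $r$ she obtains a \emph{transaction} with probability $w_r$. The setting of \citet{bu2026} has $k=1$ and $w_1=1$.

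A bidder chooses a hidden action $j\in[m]$ and pays its cost $c_j$ whether or not she wins, where $0=c_1<\dots<c_m$. If she obtains a transaction, a quality $q\sim\mathbf{s}_j$ is drawn from a finite set $Q$ and observed. She then gains $\theta_i v(q)$, where $v\ge0$, and the auctioneer gains $\Omega(q)$. The function $\Omega$ is arbitrary. Write
\[
\nu_j=\E_{q\sim\mathbf{s}_j}[v(q)],\qquad \Omega_j=\E_{q\sim\mathbf{s}_j}[\Omega(q)],
\]
and assume $\nu_1<\dots<\nu_m$. We call $(c,\mathbf{s},v,\Omega)$ the \emph{technology}. It may differ across bidders, although we suppress this in the notation.

\paragraph{Mechanisms.}
The auctioneer commits to a mechanism. Each bidder learns her type and chooses an action and a message, possibly at random. The mechanism assigns the slots based on the messages. Transfers may depend on all messages and all observed outcomes. Each bidder has a message that guarantees no slot and no transfer. All parties are risk neutral, and liability is not limited.

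\emph{Revenue} is the sum of net payments and the auctioneer's gains from quality. Let $\OPT$ be the supremum of expected revenue over all mechanisms and their Bayes Nash equilibria.

\begin{assumption}\label{ass:main}
One of the following holds.
\begin{enumerate}
\item[(A)] Every prior has finite support, and the actions are \emph{identifiable}: no $\mathbf{s}_j$ is a convex combination of the same bidder's other quality distributions.
\item[(B)] Every prior $D_i$ has a positive continuous density $d_i$ on an interval $[0,B_i]$, and $\rho_i=(1-D_i)/d_i$ is nonincreasing. The quality distributions need not be identifiable.
\end{enumerate}
\end{assumption}

\paragraph{Virtual values.}
Write bidder $i$'s type as a nonincreasing, left-continuous function $\theta_i(p)$ of a uniform \emph{quantile} $p\in(0,1]$. Her ironed virtual value $\varphi_i(p)$ is the left derivative of the concave hull of the revenue curve $p\,\theta_i(p)$. We also view it as a function of the type. When $\varphi_i$ is a step function, as in case (A), its maximal intervals of constancy are called \emph{classes}. In case (B), $\varphi_i=\theta-\rho_i(\theta)$.

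We use the following standard form of Myerson's lemma \citep{myerson1981}. Suppose that $y,u\ge0$ satisfy
\begin{equation}\label{eq:ic}
u(\theta)\ge u(\theta')+(\theta-\theta')\,y(\theta')\qquad\text{for all types }\theta,\theta'.
\end{equation}
Then
\begin{equation}\label{eq:myerson}
\E[\theta y(\theta)-u(\theta)]\le\E[\varphi_i(\theta)y(\theta)].
\end{equation}
Conversely, let $y\ge0$ be nondecreasing, and constant on classes in case (A). Put $u(\theta)=\sum_{\theta_r<\theta}(\theta_{r+1}-\theta_r)y(\theta_r)$ in case (A), where $\theta_1<\theta_2<\cdots$ here denotes the support. Put $u(\theta)=\int_0^\theta y$ in case (B). Then \eqref{eq:ic} holds and \eqref{eq:myerson} is an equality.

\paragraph{Input.}
Numbers are rationals written in binary, and $N$ is the input size. In case (B), we assume that the revenue curves and their derivatives can be evaluated to $b$ bits in time $\poly(N,b)$. The input then includes the $B_i$ and a number $R_0$ with $0<R_0\le\OPT$. In case (A), the priors are listed explicitly and no such bound is required.

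\section{Optimal Contracts and Rankings}\label{sec:contract}
The \emph{score} of action $j$ at virtual value $\varphi$ is $z_j(\varphi)=(\varphi\nu_j+\Omega_j)^+$. Define
\[
H_i(\varphi,x)=\max_{j\in[m]}\{x\,z_j(\varphi)-c_j\}.
\]
This function is nonnegative, nondecreasing in both arguments, and zero at $x=0$.

An \emph{action profile} $a$ assigns an action to each quantile of each bidder. It induces independent random scores, which we sort as $Z_{(1)}\ge\dots\ge Z_{(n)}$. Let
\[
\Phi(a)=\E\Big[\sum_{r=1}^n w_rZ_{(r)}-\sum_{i=1}^n c_{a_i(p_i)}\Big].
\]
This is the potential of \citet{bu2026}, with several slots and with virtual values in place of types.

\begin{definition}
A \emph{ranking} $\pi$ is a finite list of blocks $(i,(p,p'])$. The blocks of each bidder partition an initial interval of her quantiles and appear in increasing order. Bidders whose quantiles are listed receive the slots in list order. Let $x_i(p)$ be bidder $i$'s resulting expected slot weight at quantile $p$, which is nonincreasing in $p$. Define
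\[
\Val(\pi)=\sum_i\int_0^1H_i(\varphi_i(p),x_i(p))\,dp.
\]
\end{definition}

\begin{theorem}[Optimal Auctions with Contracts]\label{thm:contract}
Under Assumption~\ref{ass:main},
\[
\OPT=\sup_\pi\Val(\pi)=\sup_a\Phi(a).
\]
For every ranking $\pi$, there is a direct mechanism in which only winners pay and which has a truthful equilibrium with revenue at least $\Val(\pi)$. In case (A), it can be computed from $\pi$ in polynomial time. In case (B), the contract for a winner $i$ who reports $\theta$ is, up to an additive constant,
\begin{equation}\label{eq:royalty}
T_{i,\theta}(q)=\Omega(q)-\rho_i(\theta)\,v(q).
\end{equation}
\end{theorem}

\paragraph{Interpretation.}
Contract \eqref{eq:royalty} passes $\Omega$ through in full. The royalty does not depend on $\Omega$, the slots or the competitors, and it vanishes at the highest type. If $v(q)=q$ and $\Omega(q)=\omega q$, affine contracts with slope $\omega-\rho_i(\theta)$ suffice. This agrees with the limiting slope $\omega$ of \citet{bu2026}, since winners in a large market have types near the top.

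We first relate action profiles to rankings.

\begin{lemma}\label{lem:rank}
Every ranking $\pi$ yields a profile $a$ with $\Phi(a)\ge\Val(\pi)$. If the $\varphi_i$ are step functions, every profile $a$ yields a profile $a'$ that is constant on classes and a ranking $\pi'$ whose blocks are classes, with $\Phi(a)\le\Phi(a')\le\Val(\pi')$. Both conversions take polynomial time when the data are explicit step functions.
\end{lemma}
\begin{proof}
For the first claim, give each quantile the action that attains $H_i(\varphi_i(p),x_i(p))$. Assigning the slots by score is at least as good as assigning them by $\pi$.

For the second claim, fix the actions of all bidders except $i$. Giving $i$ the score $z$ adds
\[
\Psi(z)=\int_0^z\E\big[w_{1+\#\{\text{other scores above }z'\}}\big]\,dz'
\]
to the expected weighted sum of scores. The function $\Psi$ is convex and nondecreasing. On each class of $i$, choose an action maximizing $\Psi(z_j(\varphi))-c_j$, and break ties toward the highest score. This does not decrease $\Phi$.

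We claim that the chosen score is nondecreasing in $\varphi$. Otherwise, $j$ is chosen at $\varphi$ and $j'$ at $\varphi'>\varphi$, with $z_j(\varphi)>z_{j'}(\varphi')$. If $j'\ge j$, then at $\varphi'$ action $j$ has a higher score and no higher cost, which contradicts the choice of $j'$. If $j'<j$, the interval $[z_{j'}(\varphi),z_{j'}(\varphi')]$ lies to the left of $[z_j(\varphi),z_j(\varphi')]$. It is also no longer, because $\nu_{j'}<\nu_j$ and $z_j(\varphi)>0$. By convexity, $j$ gains at least as much as $j'$ when $\varphi$ rises to $\varphi'$. So $j$ is optimal at $\varphi'$ and has a higher score, again a contradiction.

Updating each bidder once gives $a'$. Let $\pi'$ list all classes by decreasing score, keeping each bidder's classes in order. Then $\Phi(a')=\sum_i\int(x_iz_{a'_i}-c_{a'_i})\,dp\le\Val(\pi')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contract}]
Lemma~\ref{lem:rank} shows that the two suprema agree. In case (B), we apply it after approximating each $\varphi_i$ uniformly from below by nonincreasing step functions.

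\paragraph{Upper bound.}
Fix any mechanism and equilibrium. Let $\chi_i$ be the weight of bidder $i$'s slot (zero if she has none), and let $j_i$ be her action. Let $u_i(\theta)$ be her interim utility and put $y_i(\theta)=\E[\chi_i\nu_{j_i}\mid\theta]$. A type can copy both the action and the message of another type, so \eqref{eq:ic} holds. Revenue is total surplus minus the bidders' utilities. By \eqref{eq:myerson}, it is at most
\[
\sum_i\E\big[\chi_i(\varphi_i\nu_{j_i}+\Omega_{j_i})-c_{j_i}\big].
\]
Once we condition on the bidders' private random seeds, their actions form a profile $a$, and this expression is at most $\Phi(a)$.

\paragraph{The mechanism.}
Fix $\pi$. In case (A), use Lemma~\ref{lem:rank} to make its blocks classes. Delete the listed quantiles at which $H_i=0$. They form a final segment for each bidder, and deleting them does not lower $\Val$. Every listed type now has $x>0$ and $H_i=\max_j\{x(\varphi\nu_j+\Omega_j)-c_j\}$.

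We omit the bidder's index. Let $J(\varphi,x)$ be the largest maximizer of $\varphi\nu_j+\Omega_j-c_j/x$. Since $\nu_j$ and $c_j$ increase with $j$, the function $J$ is nondecreasing in both arguments. Recommend the action $j(\theta)=J(\varphi(\theta),x(\theta))$ to a listed type, and put $y(\theta)=x(\theta)\nu_{j(\theta)}$. Unlisted types take action $1$ and have $y=0$. Thus $y$ is nondecreasing, and it is constant on classes in case (A). Let $u$ be the associated utility from Section~\ref{sec:prelim}.

Slots are assigned by $\pi$. Upon a transaction, a bidder who reported $\theta$ receives $T_\theta(q)$, specified below, and pays a fee. The fee is set so that type $\theta$ gets utility $u(\theta)$ by reporting truthfully and taking $j(\theta)$. Adding a common constant makes both the fee and the contract nonnegative. Since \eqref{eq:myerson} is an equality, this play yields revenue $\Val(\pi)$. An unlisted report gives utility at most $0$, so it remains to exclude joint deviations to a listed report and an arbitrary action.

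\paragraph{Case (A).}
By separation, there is a function $\psi_j$ on $Q$ with mean $0$ under $\mathbf{s}_j$ and mean at most $-1$ under every other action. It can be found by linear programming. Let $T_\theta=\Omega+M\psi_{j(\theta)}$, where
\[
M=\theta_{\max}\nu_m+2\max_q|\Omega(q)|+c_m/x(\theta).
\]
After the report $\theta$, action $j(\theta)$ is optimal for every true type. The remaining deviations are excluded by \eqref{eq:ic}.

\paragraph{Case (B).}
Use \eqref{eq:royalty}. Let $V(\theta,\theta')$ be the utility of type $\theta$ when she reports a listed $\theta'$ and takes her best action. That action is $J(\theta-\rho(\theta'),x(\theta'))$. In particular, a truthful bidder takes the recommended action, and $V(\theta',\theta')=u(\theta')$. The function $V(\cdot,\theta')$ is convex, with right derivative
\[
x(\theta')\,\nu_{J(\theta-\rho(\theta'),\,x(\theta'))}.
\]
Recall that $\rho$ is nonincreasing and $x$ is nondecreasing in the type. The derivative is therefore at most $y(\theta)$ for $\theta>\theta'$ and at least $y(\theta)$ for $\theta<\theta'$. Integrating from $\theta'$ gives $V(\theta,\theta')\le u(\theta)$.
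\end{proof}

\section{An Approximation Scheme}\label{sec:ptas}
\begin{theorem}[Main Theorem]\label{thm:ptas}
Under Assumption~\ref{ass:main} and the input conventions of Section~\ref{sec:prelim}, a deterministic algorithm computes a ranking of value at least $(1-\eps)\OPT$ in time $N^{k\cdot\poly(1/\eps)}$. The mechanism of Theorem~\ref{thm:contract} then earns at least $(1-\eps)\OPT$ in an exact Bayes Nash equilibrium.
\end{theorem}

We view a ranking as a process that gradually admits each bidder's types. The proof has three ingredients.
\begin{enumerate}
\item Admitting slightly fewer types costs little revenue. It also creates room for an extra Poisson number of competitors, without lowering anyone's expected slot weight. The amount of room is governed by one number, the \emph{tail} (Lemma~\ref{lem:compare}).
\item While the tail grows by a bounded factor, only $O_\eps(k)$ bidders must be tracked by name. The others interact through $O_\eps(1)$ packing constraints.
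\item Once the tail has grown by a large factor, all earlier unnamed bidders fit into the available room. A dynamic program can then forget them.
\end{enumerate}

\subsection{Loads and Stochastic Comparisons}
We replace the quantile $p$ by the \emph{load} $\ell=-\ln(1-p)$. Put
\[
h_i(\ell,x)=e^{-\ell}H_i(\varphi_i(1-e^{-\ell}),x),\qquad U_i(\ell,x)=\int_0^\ell h_i(\ell',x)\,d\ell'.
\]
The function $h_i$ is nonincreasing in $\ell$, nondecreasing in $x$, and zero at $x=0$. It satisfies $0\le h_i\le\bar Ze^{-\ell}$, where $\bar Z$ is an upper bound on the scores.

The \emph{tail} $\tau(L)$ of a load vector $L\in\mathbb{R}^n_{\ge0}$ is the sum of all but its $k$ largest coordinates. It is a minimum of nonnegative linear forms, so it is nondecreasing, homogeneous and superadditive.

A \emph{sketch} is a nonnegative vector $g=(g_0,g_1,\dots,g_n)$. It describes a market in which each bidder $i$ is active with probability $1-e^{-g_i}$ and there are $\mathrm{Poisson}(g_0)$ anonymous competitors, all independently. Let $A_i(g)$ count the anonymous competitors and the active bidders other than $i$. Put
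\[
X_i(g)=\E[w_{1+A_i(g)}],\qquad X(g)=(X_1(g),\dots,X_n(g)).
\]
We regard a load vector as a sketch with $g_0=0$. Define the relation
\[
g\preceq g'\quad\Longleftrightarrow\quad g_0+\sum_{i=1}^n(g_i-g'_i)^+\le g'_0.
\]
It is transitive, and it holds whenever $g\le g'$ coordinatewise.

\begin{lemma}[Comparison Lemma]\label{lem:compare}
\leavevmode
\begin{enumerate}
\item[(i)] If $g\preceq g'$, then $X(g)\ge X(g')$.
\item[(ii)] Let $L$ be a load vector with $L_i\ge g_i$ for all $i\in[n]$. If $g_0\le\tau\big((L_i-g_i)_{i\in[n]}\big)$, then $X(g)\ge X(L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Give each bidder $i$ an independent Poisson process of rate one, and call her active under $g$ if it has a point in $[0,g_i]$. The number of bidders active under $g$ but not under $g'$ is at most the number of points in the intervals $(g'_i,g_i]$. This number is Poisson with mean $\sum_i(g_i-g'_i)^+$, and it is independent of the activity under $g'$. Hence $A_i(g)$ is stochastically at most $A_i(g')$ for every $i$.

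(ii) Fix $i$. Start with each $i'\ne i$ active with probability $1-e^{-g_{i'}}$. For one unit of time, let each inactive $i'\ne i$ become active at rate $L_{i'}-g_{i'}$. The final count has the law of $A_i(L)$.

While the count is below $k$, at most $k$ bidders are unavailable for activation, namely $i$ and the active ones. The total activation rate is then at least the tail of $(L_{i'}-g_{i'})_{i'}$, and so at least $g_0$. We can therefore generate the process with an independent Poisson clock of rate $g_0$. Each ring causes an activation while the count is below $k$, and further activations supply the remaining rate. The initial count plus the number of rings has the law of $A_i(g)$. In this coupling, $A_i(L)\ge\min\{k,A_i(g)\}$. The claim follows because $w_r=0$ for $r>k$.
\end{proof}

We next express the value of a ranking in a form that lets different parts of it be optimized separately. Consider load vectors $L^1,\dots,L^{\bar t}$ and \emph{promises} $x^1\ge\dots\ge x^{\bar t}$ in $[0,1]^n$. With $x^{\bar t+1}=0$, define
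\begin{equation}\label{eq:layers}
\Lambda(L,x)=\sum_t\sum_i\big[U_i(L_i^t,x_i^t)-U_i(L_i^t,x_i^{t+1})\big].
\end{equation}
This is nondecreasing in every $L_i^t$. Call $L$ a \emph{chain} if $0=L^0\le L^1\le\cdots$. For a chain, summation by parts gives
\begin{equation}\label{eq:blocks}
\Lambda(L,x)=\sum_t\sum_i\int_{L_i^{t-1}}^{L_i^t}h_i(\ell,x_i^t)\,d\ell=\sum_i\int_0^\infty h_i(\ell,x_i(\ell))\,d\ell.
\end{equation}
Here $x_i(\ell)=\max\{x_i^t:L_i^t\ge\ell\}$, and an empty maximum is zero. So, for a chain, $\Lambda$ is nondecreasing in the promises. A change of variables also gives $\Lambda(\beta L,x)\ge\beta\Lambda(L,x)$ for $\beta\in(0,1]$.

Write $X(L)$ for the sequence $X(L^1),X(L^2),\dots$. The prefixes of a ranking $\pi$ form a chain, possibly with infinite loads, and $\Val(\pi)=\Lambda(L,X(L))$. Conversely, given any chain, we can raise its coordinates one at a time. This produces a ranking of value at least $\Lambda(L,X(L))$.

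\subsection{Plans}
Choose $\delta=1/\max\{50,\lceil15/\eps\rceil\}$ and set
\[
\lambda=2/\delta^2,\qquad \Gamma=\lambda^{1/\delta}/\delta,\qquad K=k+(k+2k/\delta)\lceil\delta^{-1}\log_2\lambda\rceil.
\]
In case (A), let $R_0$ be the best value of a ranking that lists only one bidder's top class. If it is zero, then $\OPT=0$ and we are done. Let $\eta\le1$ be the largest power of $1-\delta$ with $2n\bar Z\eta\le\delta R_0$. The grid $G$ consists of $0$ and the integer powers of $1-\delta$ in $[\delta\eta,n/\eta]$. It has $\poly(N/\delta)$ elements.

\begin{definition}
An \emph{epoch} has a set $S$ of at most $K$ \emph{named} bidders, sketches $g^1\le\dots\le g^r$ with coordinates in $G$, and load vectors $C^1\le\dots\le C^r$ called \emph{claims}. They satisfy the following.
\begin{enumerate}
\item $g_0^r\le\Gamma g_0^1$.
\item For $i\in S$, we have $C_i^t=g_i^t$.
\item For $i\notin S$, we have $g_i^t=0$. The claim $C_i^t$ is an integer multiple of $\delta g_0^1/n$, and it changes only when $g_0^t$ changes.
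\item $\sum_{i\notin S}C_i^t\le(1-\delta)g_0^t$ for every $t$.
\end{enumerate}
A \emph{plan} is a sequence of epochs. If $g$ is the last sketch of one epoch and $g'$ is the first sketch of the next, we require
\begin{equation}\label{eq:link}
g'_0>0\qquad\text{and}\qquad g_0+\sum_{i=1}^n(g_i-g'_i)^+\le\delta g'_0.
\end{equation}
The \emph{value} of the plan is $\Lambda(C,X(g))$, computed on the concatenated sequences.
\end{definition}

The promises $X(g^t)$ are nonincreasing by Lemma~\ref{lem:compare}(i), so the value is well defined. The claims of a plan need not form a chain: an epoch ignores what the unnamed bidders claimed earlier. The next lemma shows that no revenue is counted twice.

\begin{lemma}\label{lem:sound}
Every plan can be converted in polynomial time into a ranking of at least the same value.
\end{lemma}
\begin{proof}
Let $M^t$ be the coordinatewise maximum of all claims up to step $t$. We show by induction over the epochs that $M^t\preceq g^t$.

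Let $M$ be the maximum of the claims made before the current epoch, and let $g'$ be that epoch's first sketch. The induction hypothesis and \eqref{eq:link} give $\sum_i(M_i-g'_i)^+\le\delta g'_0$. This also holds in the first epoch, where $M=0$. Within the epoch, $M^t=\max\{M,C^t\}$, and so
\[
\sum_i(M_i^t-g_i^t)^+\le\sum_i(M_i-g'_i)^++\sum_{i\notin S}C_i^t\le\delta g'_0+(1-\delta)g_0^t\le g_0^t.
\]
This completes the induction. By Lemma~\ref{lem:compare}(i), $X(M^t)\ge X(g^t)$. The vectors $M^t$ form a chain and dominate the claims. Therefore
\[
\Lambda(M,X(M))\ge\Lambda(M,X(g))\ge\Lambda(C,X(g)).\qedhere
\]
\end{proof}

\begin{lemma}[Structure Lemma]\label{lem:complete}
Some plan has value at least $(1-14\delta)\OPT$.
\end{lemma}
\begin{proof}
Start from the chain of a ranking of value at least $(1-\delta)\OPT$, which exists by Theorem~\ref{thm:contract}.

\paragraph{Rounding the loads.}
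Round every load down to $0$ or to a power of $1-\delta$ in $[\eta,1/\eta]$. The promises $X(L^t)$ can only rise. For $\ell\in[\eta,1/\eta]$, a load that was at least $\ell$ remains at least $(1-\delta)\ell$. So the new promise at load $(1-\delta)\ell$ is at least the old promise at load $\ell$.

Loads outside $[\eta,1/\eta]$ contributed at most $n\bar Z(\eta+e^{-1/\eta})\le\delta\OPT$. A change of variables in the last expression of \eqref{eq:blocks} shows that the rounded chain has value at least $(1-\delta)(1-2\delta)\OPT$. Call this chain $L$, and write $\tau_t=\tau(L^t)$.

\paragraph{Cutting the chain.}
Put step $t$ in band $b\in\mathbb{Z}$ if $\tau_t\in[\lambda^b,\lambda^{b+1})$. Steps with $\tau_t=0$ belong to no band. For some residue modulo $1/\delta$, the steps in the bands with that residue contribute at most a $\delta$ fraction of the middle expression of \eqref{eq:blocks}. Delete these steps. The contribution of each remaining step can only grow, because its lower limits of integration can only fall.

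The remaining steps split into groups: those with $\tau_t=0$, and those between two consecutive deleted bands. Discard the empty groups. The tail grows by a factor of less than $\lambda^{1/\delta}$ within a group of positive tails. It grows by a factor of at least $\lambda$ from one group to the next. We turn each group into an epoch.

\paragraph{Naming bidders.}
Let $S$ contain every bidder $i$ with $L_i^t>\delta\tau_t/k$ at some step $t$ of the group. Add the $k$ bidders with the largest loads at the end of the preceding group, if there is one.

In the group with zero tail, $|S|\le k$. Split any other group into at most $\lceil\delta^{-1}\log_2\lambda\rceil$ parts, on each of which the tail stays in some range $[\sigma,2\sigma)$. A bidder named because of a part has load above $\delta\sigma/k$ at the end of that part. At that step, all but $k$ of the loads sum to less than $2\sigma$. So the part names at most $k+2k/\delta$ bidders, and $|S|\le K$.

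Let $L^t_{-S}$ be $L^t$ with the named coordinates set to zero, and let $\mu_t$ be the sum of its coordinates. Each coordinate is at most $\delta\tau_t/k$. Hence
\begin{equation}\label{eq:crowd}
\mu_t-\delta\tau_t\le\tau(L^t_{-S})\le\tau_t.
\end{equation}

\paragraph{The sketches.}
Let $\beta=(1-\delta)^{10}$, so that $1-\beta\ge9\delta$. Put $g_i^t=\beta L_i^t$ for $i\in S$ and $g_i^t=0$ for $i\notin S$. If $\tau_t=0$, put $g_0^t=0$. Otherwise, let $g_0^t$ be
\[
\frac{\beta\mu_t}{1-2\delta}+\delta\tau_t
\]
rounded up to a power of $1-\delta$. These sketches are nondecreasing within the group. Using $\mu_t\le(1+\delta)\tau_t$, we get
\[
g_0^t\le(1+4\delta)\beta\mu_t+2\delta\tau_t\le\beta\mu_t+7\delta\tau_t.
\]
On the other hand, $(L_i^t-g_i^t)_i=(1-\beta)L^t+\beta L^t_{-S}$. By superadditivity and \eqref{eq:crowd}, this vector has tail at least $\beta\mu_t+8\delta\tau_t$. Lemma~\ref{lem:compare}(ii) therefore gives
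\begin{equation}\label{eq:promise}
X(g^t)\ge X(L^t).
\end{equation}
The same vector has tail at most $\tau_t$, so $\delta\tau_t\le g_0^t\le\tau_t$. It follows that the sketches lie on the grid $G$ and satisfy condition~1.

\paragraph{The claims.}
For $i\in S$, put $C_i^t=g_i^t$. For $i\notin S$, let $t'$ be the last step of the group with $g_0^{t'}=g_0^t$. Let $C_i^t$ be $\beta L_i^{t'}$ rounded up to a multiple of $\delta g_0^1/n$, where $g^1$ is the group's first sketch. In the group with zero tail, these claims are zero. Then $C^t\ge\beta L^t$, and
\[
\sum_{i\notin S}C_i^t\le\beta\mu_{t'}+\delta g_0^1\le(1-2\delta)g_0^t+\delta g_0^t.
\]
So each group is an epoch.

\paragraph{Linking the epochs.}
Let $t$ be the last step of a group and $t'$ the first step of the next. The $k$ bidders with the largest loads at $t$ are named at $t'$, so they satisfy $g_i^t\le g_i^{t'}$. The other loads at $t$ sum to $\tau_t$. Thus
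\[
g_0^t+\sum_i(g_i^t-g_i^{t'})^+\le2\tau_t\le2\tau_{t'}/\lambda=\delta^2\tau_{t'}\le\delta g_0^{t'}.
\]
Since $\tau_{t'}>0$, this is \eqref{eq:link}, and we have a plan.

Now let $L$ denote the chain of the remaining steps. By $C\ge\beta L$ and \eqref{eq:promise},
\[
\Lambda(C,X(g))\ge\Lambda(\beta L,X(g))\ge\Lambda(\beta L,X(L))\ge\beta\Lambda(L,X(L)).
\]
The last quantity is at least $(1-\delta)^{12}(1-2\delta)\OPT\ge(1-14\delta)\OPT$.
\end{proof}

\subsection{Computing the Best Plan}
\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Build a directed graph. Its vertices are the sketches on $G$ with at most $K$ nonzero bidder coordinates, together with a terminal vertex whose promise is $0$.

For a pair $(g,g')$, consider the epochs that start at $g$ and whose last sketch is linked to $g'$ by \eqref{eq:link}. No link condition is imposed if $g'$ is the terminal. If there is such an epoch, add an edge from $g$ to $g'$. Its weight is the largest contribution of such an epoch to \eqref{eq:layers}, when the promise following the epoch is that of $g'$. The graph is acyclic, since $g_0$ strictly increases along nonterminal edges. A longest path to the terminal gives a best plan.

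It remains to compute an edge weight. Divide the epoch into \emph{stretches} on which $g_0$ is constant. There are at most $W=1+\lceil\delta^{-1}\ln\Gamma\rceil$ of them. Enumerate the set $S$ and the first sketch of every stretch. There are $(n|G|)^{O(KW)}$ choices. For each choice, the problem separates into two parts.
\begin{itemize}
\item \emph{Named bidders.} Their terms in \eqref{eq:layers} depend only on pairs of consecutive sketches, and a repeated sketch contributes zero. The best sequence of sketches is a longest monotone path in $G^{S\cup\{0\}}$ that enters each stretch at its prescribed sketch and ends at a sketch linked to $g'$.
\item \emph{Unnamed bidders.} Such a bidder has one claim per stretch, so her terms telescope. They depend only on her claims, on the enumerated sketches and on $g'$. Each claim, and each feasible total of claims, takes at most $1+n\Gamma/\delta$ values. We process these bidders one at a time and try every nondecreasing vector of claims. For each vector of running totals allowed by condition~4, we record the best value. This takes $(n\Gamma/\delta)^{O(W)}$ operations.
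\end{itemize}
Since $K=k\cdot\poly(1/\eps)$ and $W,\ln\Gamma\le\poly(1/\eps)$, the total number of operations is $N^{k\cdot\poly(1/\eps)}$.

All feasibility conditions compare rationals and are checked exactly. Only objective values have to be approximated. The numbers $X_i(g)$ are computed by convolution. Since $H_i(\cdot,x)$ is piecewise linear, $U_i$ is computed from the ironed revenue curve after locating the breakpoints by bisection. Both can be evaluated to $b$ bits in time polynomial in $N$, $1/\delta$ and $b$. A plan without repeated sketches has $\poly(N/\delta)$ steps. So $\poly(N/\delta)$ bits suffice to find a plan within $\delta R_0/2$ of the best.

Convert this plan to a ranking by Lemma~\ref{lem:sound}. Since $\Val$ is Lipschitz in the block endpoints, we can replace them by rationals at a further loss of $\delta R_0/2$. By Lemma~\ref{lem:complete}, the result has value at least $(1-15\delta)\OPT\ge(1-\eps)\OPT$. These roundings do not affect incentives, because Theorem~\ref{thm:contract} applies to every ranking.
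\end{proof}

\section{Hardness Results}\label{sec:hard}
The first two results concern approximating the number $\OPT$ in case (A). They also apply to finding a good ranking, since the value of a ranking can be computed in polynomial time.

\subsection{The Number of Slots}
In \textsc{Max $k$-Coverage}, we are given sets $S_1,\dots,S_n\subseteq[E]$. Fix $\eps>0$, and consider the problem of distinguishing whether some $k$ sets cover $[E]$ or every $k$ sets cover at most $(1-1/e+\eps)E$ elements. This problem is NP-hard \citep{feige1998}. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), it cannot be solved in time $f(k)N^{o(k)}$ for any function $f$ \citep[Corollary~2 and its proof]{manurangsi2020}.

\begin{theorem}\label{thm:cover}
Fix $\eps>0$. In case (A), approximating $\OPT$ within a factor of $1-1/e+\eps$ is NP-hard when $k$ is part of the input. Under Gap-ETH, it cannot be done in time $f(k)N^{o(k)}$. Both statements hold with a common technology and $\Omega(q)=q$.
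\end{theorem}
\begin{proof}
We may assume $k\le n$. Let $b\ge4$ be an integer and put $\Delta=b^{-2Ek}$. The slot weights are $w_1=1$ and $w_2=\dots=w_k=1-\Delta$.

The free action yields quality $0$, and $v(0)=0$. For each element $r\in[E]$ there is an action with a deterministic quality $q_r$, where
\[
q_r=b^{4r}/\Delta-2b^{2r},\qquad v(q_r)=b^r,\qquad\text{cost}=q_r+b^{2r}.
\]
All three quantities increase with $r$, and the actions are identifiable.

There is one bidder for each set. For each $r\in S_i$, bidder $i$ has a class of probability $b^{-2r}$ and virtual value $2b^r$. To achieve this, let the type of that class be the probability-weighted average of $2b^{r'}$ over $r'\in S_i$ with $r'\ge r$. The remaining probability is on type $0$, which contributes nothing to $\Val$.

Consider the class $(i,r)$ with expected slot weight $x$. Using the action of an element $r'>r$, it contributes at most $0$. Using that of an element $r'<r$, it contributes at most $2/b$. Using the action of $r$, it contributes
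\begin{equation}\label{eq:cover}
1-(1-x)b^{2r}/\Delta.
\end{equation}

By Lemma~\ref{lem:rank}, it suffices to consider rankings of classes. If another bidder's class for $r$ precedes $(i,r)$, then $1-x\ge\Delta b^{-2r}$. If classes of $k$ other bidders precede it, then $1-x\ge b^{-2Ek}=\Delta$. In both cases, \eqref{eq:cover} is nonpositive. So \eqref{eq:cover} is positive only for the first $k$ bidders to appear, and at most once per element. Writing $\mathrm{cov}$ for the optimal coverage, we get $\OPT\le\mathrm{cov}+2nE/b$.

Conversely, take $k$ sets of optimal coverage, and list their classes $(i,r)$ in decreasing order of $r$. Every listed bidder gets a slot. The first class for $r$ has
\[
1-x\le\Delta n\sum_{r'>r}b^{-2r'}\le2n\Delta b^{-2r-2}.
\]
Hence $\OPT\ge(1-2n/b^2)\,\mathrm{cov}$. Taking $b$ to be a large multiple of $n/\eps$ preserves the gap. All numbers have polynomially many bits, and $k$ is unchanged.
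\end{proof}

\subsection{One Slot}
The remaining reductions encode network flows in a single-slot auction. Place the nodes of an acyclic network at the points $1,\dots,V$ in topological order, with the source at $1$ and the sink at $V$. An arc $e$ with capacity $a_e$ becomes an interval $I_e=[l_e,r_e]$. For $x\in\prod_e[0,a_e]$, put
\[
F_x(z)=\sum_ex_e\mathbf{1}[z\in I_e],\qquad \Pi(x)=\frac12\int_1^V(F_x(z)-d)^2\,dz.
\]
The jump of $F_x$ at a node is its outflow minus its inflow. So $\Pi(x)=0$ exactly when $x$ is a flow of value $d$. For $e\ne e'$, the coefficient of $x_ex_{e'}$ in $\Pi$ is $|I_e\cap I_{e'}|$.

\begin{theorem}\label{thm:fptas}
Unless $\mathrm{P}=\mathrm{NP}$, there is no fully polynomial approximation scheme for $\OPT$ in case (A). This holds for one slot, with two types and two bidder-specific actions per bidder.
\end{theorem}
\begin{proof}
We reduce from \textsc{Exact Cover by 3-Sets} on $d$ elements. Join the source to each triple with capacity $3$. Join each triple to its elements, and each element to the sink, with capacity $1$. An exact cover exists if and only if $\Pi(x)=0$ for some $x\in\prod_e\{0,a_e\}$. Otherwise, $\Pi(x)\ge1/2$ for all such $x$.

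Let $w_1=1$, $v(q)=q$ and $\Omega=0$. For each arc $e$, create a bidder whose type is $1$ with probability $\eta a_e$ and $0$ otherwise. Her two actions have deterministic qualities $l_e$ and $r_e$, and costs $0$ and $|I_e|-\eta\kappa_e$. We choose $\eta$ and $\kappa_e$ below.

By Theorem~\ref{thm:contract} and Lemma~\ref{lem:rank}, $\OPT$ is the maximum of $\Phi$ over profiles that are constant on classes. Type $0$ has score $0$ and should take the free action. Type $1$ has virtual value $1$. Put $x_e=a_e$ and $z_e=r_e$ if it invests, and put $x_e=0$ and $z_e=l_e$ otherwise. By inclusion--exclusion,
\[
\Phi=\eta\sum_ea_el_e+\eta^2\sum_e\kappa_ex_e-\eta^2\sum_{e<e'}a_ea_{e'}\min\{z_e,z_{e'}\},
\]
up to an error of at most $V(\eta\sum_ea_e)^3$.

For almost every $z$, we have $a_e\mathbf{1}[z<z_e]=a_e\mathbf{1}[z<l_e]+x_e\mathbf{1}[z\in I_e]$. So the last sum is a quadratic in $x$ with the same cross terms as $\Pi$. Since $x_e^2=a_ex_e$, the two differ by an affine function with polynomially bounded coefficients. Choose the $\kappa_e$ to cancel its linear part.

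For a sufficiently small inverse polynomial $\eta$, the investment costs are positive and
\[
|\Phi-\Phi_0+\eta^2\Pi(x)|\le\eta^2/8,
\]
where $\Phi_0$ is computable and does not depend on $x$. The values of $\OPT$ in the two cases are thus separated by $\eta^2/4$. Since $\OPT\le V$, an inverse-polynomial relative error distinguishes them.
\end{proof}

\subsection{Equilibria of the Second-Price Auction}
Finally, we consider the game studied by \citet{bu2026}. One slot of weight $1$ is sold by a second-price auction. The technology is common, and the priors have positive densities on intervals $[0,B_i]$. A bidder who takes action $j$ submits her \emph{natural bid}, which is $\theta\nu_j$ when there is no reward. An \emph{$\eps$-equilibrium} is a profile of threshold strategies in which no type can gain more than $\eps$ by deviating. Bu et al.\ prove that an exact equilibrium always exists.

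\begin{theorem}\label{thm:cls}
Computing an $\eps$-equilibrium of this game, with $\eps$ given in binary, is CLS-hard. This holds with deterministic qualities, $v(q)=q$, no reward, and independent priors with bidder-specific piecewise constant densities.
\end{theorem}

The proof, in Appendix~\ref{app:cls}, makes the equilibrium probabilities of investing encode a stationary point of an arbitrary quadratic function on a box.

\section{Conclusion and Future Work}\label{sec:conclusion}
Under Assumption~\ref{ass:main}, contracts reduce the design of an auction with sunk investments to the choice of a ranking. We have shown that this choice is NP-hard but admits an approximation scheme for any fixed number of slots.

Several questions remain. Our results do not cover irregular priors combined with actions that are not identifiable. There, a bidder who changes both her report and her action may keep the revenue below $\sup_\pi\Val(\pi)$. We also do not know the best polynomial-time approximation ratio when $k$ is unbounded. Finally, we let the auctioneer select the equilibrium. It would be interesting to determine how much revenue she can guarantee in every equilibrium.

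\appendix
\section{Proof of Theorem~\ref{thm:cls}}\label{app:cls}
A point $x$ of a box is \emph{$\eps$-stationary} for $f$ if $\nabla f(x)\cdot(x'-x)\ge-\eps$ for every $x'$ in the box. \citet{fearnley2024} prove that it is CLS-complete to find a KKT point of a quadratic on a unit box, or equivalently an $\eps$-KKT point with $\eps$ given in binary. An $\eps$-stationary point becomes an $O(\sqrt\eps)$-KKT point when each coordinate within $\sqrt\eps$ of the boundary is moved onto it. So finding an $\eps$-stationary point is CLS-hard.

Throughout this appendix, $O(\cdot)$ hides computable factors of polynomial bit length that do not depend on the displayed parameter.

\begin{lemma}\label{lem:penalty}
Let $\iota:\mathcal{B}_0\to\mathcal{B}$ and $\sigma:\mathcal{B}\to\mathcal{B}_0$ be affine maps between boxes. Let $f$ and $Y$ be quadratics on $\mathcal{B}$. Suppose that $Y$ is convex, vanishes on $\iota(\mathcal{B}_0)$, and satisfies $\|x-\iota\sigma(x)\|^2\le O(Y(x))$. For every $\eps\in(0,1)$, there is a bound of polynomial bit length such that the following holds for all larger $M$. If $x$ is $(\eps/2)$-stationary for $f+MY$, then $\sigma(x)$ is $\eps$-stationary for $f\circ\iota$.
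\end{lemma}
\begin{proof}
For $x'\in\iota(\mathcal{B}_0)$, convexity gives $\nabla Y(x)\cdot(x'-x)\le-Y(x)$. Hence
\[
\nabla f(x)\cdot(x'-x)\ge MY(x)-\eps/2\ge-\eps/2.
\]
The left side is bounded independently of $M$, so $Y(x)=O(1/M)$. Replacing $x$ by $\iota\sigma(x)$ therefore changes the left side by $O(M^{-1/2})$. This is at most $\eps/2$ for large $M$.
\end{proof}

\paragraph{From a quadratic to a network.}
Write the given quadratic on $[0,1]^s$, where $s\ge2$, as $\sum_{i<j}A_{ij}u_iu_j+\sum_if_i(u_i)$. Make copies $y_{ij}\in[0,1]$ of $u_i$, one for each $j\ne i$, and put $y_i=\sum_jy_{ij}$. Apply Lemma~\ref{lem:penalty}, where $\iota$ makes the copies and $\sigma$ averages them. It then suffices to find an approximately stationary point of
\begin{equation}\label{eq:copies}
\sum_{i<j}A_{ij}y_{ij}y_{ji}+\sum_if_i\Big(\frac{y_i}{s-1}\Big)+M\sum_i\Big(\sum_{j\ne i}y_{ij}^2-\frac{y_i^2}{s-1}\Big).
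\end{equation}
Let $d=s(s-1)$. The vector $y$ determines a flow of value $d$ in the following network.
\begin{center}
\begin{tabular}{lll}
Arc & Flow & Capacity\\\hline
source $\to i$ & $y_i$ & $s-1$\\
$i\to\{i,j\}$ & $y_{ij}$ & $1$\\
$\{i,j\}\to$ sink & $y_{ij}+y_{ji}$ & $2$\\
source $\to$ sink & $d-\sum_iy_i$ & $d$
\end{tabular}
\end{center}
Since $2y_{ij}y_{ji}=(y_{ij}+y_{ji})^2-y_{ij}^2-y_{ji}^2$, expression \eqref{eq:copies} is a sum of univariate quadratics in the arc flows.

Apply Lemma~\ref{lem:penalty} again, with the penalty $\Pi$ of Section~\ref{sec:hard} on the box $\prod_e[0,a_e]$. Now $\iota$ sends $y$ to its flow, and $\sigma$ reads off the arcs $i\to\{i,j\}$. The distance condition holds because each coordinate of $x-\iota\sigma(x)$ is a signed sum of node imbalances and of the value of $F_x-d$ on $(1,2)$.

After dividing by a large penalty weight, we obtain a quadratic $f$ that equals $\Pi$ plus univariate terms whose second derivatives lie in $[-1/2,1/2]$. Thus
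\begin{equation}\label{eq:gradient}
\partial_ef(x)=\sum_{e'\ne e}|I_e\cap I_{e'}|\,x_{e'}+\alpha_ex_e-\gamma_e
\end{equation}
for some rationals $\alpha_e\ge1/2$ and $\gamma_e$. It suffices to find an $O(\eta)$-stationary point of $f$, for a sufficiently small $\eta$ of polynomial bit length.

\paragraph{The auction.}
Number the arcs $e=1,\dots,n$, and create one bidder for each. Put
\[
b=8V,\qquad P=\prod_eb^{-2e},\qquad\Theta=Vb^n,\qquad\kappa_e=\gamma_e+\sum_{e'\ne e}a_{e'}\,|I_e\cap[0,l_{e'}]|.
\]
The common technology has a free action of quality $1$, and two actions for each $e$:
\[
\text{quality }b^el_e\text{ at cost }\tfrac12Pb^{2e},\qquad
\text{quality }b^er_e\text{ at cost }\big(\tfrac12+|I_e|-\eta\kappa_e\big)Pb^{2e}.
\]
For small $\eta$, the qualities and the costs both strictly increase in this order.

With probability $1-b^{-2e}$, bidder $e$ has a type uniform on $[\Theta,2\Theta]$. She then bids at least $\Theta$, whatever her action. Otherwise, we call her \emph{ordinary}, and her type is drawn as follows.
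\begin{itemize}
\item With probability $\eta a_e$, she is \emph{live}. Her type is $b^{-e}\vartheta$, where $\vartheta=1-\eta\alpha_e\xi/|I_e|$ and $\xi$ is uniform on $[0,a_e]$.
\item With probability $\eta^2$, her type is uniform on $[0,2\Theta]$.
\item Otherwise, her type is uniform on $[0,\eta/\Theta]$, and she bids at most $\eta$.
\end{itemize}
Each prior has a positive piecewise constant density on $[0,2\Theta]$.

\paragraph{Equilibria give stationary points.}
Fix a $P\eta^2$-equilibrium. A natural bid $z$ earns $\int_0^z\Pr[\text{all other bids}\le z']\,dz'$ before costs. A live bidder $e$ can win only if all the others are ordinary, which has probability $Pb^{2e}$. Divide her utilities by this number. Her action is then within $\eta^2$ of optimal.

After this division, the lower action of pair $e$ gives her $l_e-1/2-O(\eta)\ge1/3$. The free action and the pairs $e'<e$ give at most $V/b=1/8$. A pair $e'>e$ gives at most $Vb^{e'-e}-b^{2(e'-e)}/2<0$. So every live bidder uses her own pair, and bids $\vartheta l_e$ or $\vartheta r_e$.

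Let $x_e\in[0,a_e]$ be the measure of the set of $\xi$ for which bidder $e$ takes the higher action. It can be computed from her thresholds. Condition on the others being ordinary. Each of them bids above $\eta$ with probability $O(\eta)$, and a live bidder $e'$ bids within $O(\eta)$ of $l_{e'}$ or $r_{e'}$. The advantage of the higher action over the lower one is therefore
\begin{align*}
&\int_{\vartheta l_e}^{\vartheta r_e}\Pr[\text{all other bids}\le z]\,dz-|I_e|+\eta\kappa_e\\
&\quad=-\eta\alpha_e\xi-\eta\sum_{e'\ne e}\Big(a_{e'}|I_e\cap[0,l_{e'}]|+x_{e'}|I_e\cap I_{e'}|\Big)+\eta\kappa_e+O(\eta^2)\\
&\quad=-\eta\big(\partial_ef(x)+\alpha_e(\xi-x_e)\big)+O(\eta^2),
\end{align*}
where the last step uses \eqref{eq:gradient}.

If $x_e>0$, some $\xi\ge x_e-\eta$ takes the higher action, and so $\partial_ef(x)\le O(\eta)$. If $x_e<a_e$, some $\xi\le x_e+\eta$ takes the lower action, and so $\partial_ef(x)\ge-O(\eta)$. Hence $x$ is $O(\eta)$-stationary for $f$. All numbers in the construction, including $P\eta^2$, have polynomial bit length. This proves the theorem.\qed

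\end{document}
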